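# Optimal Mistake Bounds for Ranking with Uneven Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Joshi (2005) bounded the updates and the pairwise mistakes of perceptrons trained on ranked clusters with uneven margins. In this paper we determine the best possible bounds for linear learners in their model, up to an absolute constant, for every partial order, every margin function and every dimension $d\ge2$. We first introduce a margin profile, which counts the pairs whose scores can be close at the same time. We then give two deterministic algorithms. The first has the cost of a perceptron, and for ordinal regression it reduces the dependence on the cluster size from quadratic to linear. The second fits concentric ellipsoids at several scales, and its mistake bound matches a lower bound that holds even for randomized learners. Both algorithms reach any prescribed fraction, less than one, of the margin.

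**Keywords:** ranking, reranking, perceptron, uneven margins, mistake bound, cutting planes

## 1. Introduction

A reranker receives a list of candidates, such as the parses of a sentence, and orders them by a linear score. One poor weight vector can misorder many pairs of the same list. A basic question is how many pairs a learner must misorder in total.

Shen and Joshi (2005) studied lists, or *clusters*, of $k$ items in $\mathbb R^d$ with norm at most $R$. A partial order $T$ says which ranks are compared, and some unit vector separates each pair $(a,b)\in T$ by $\gamma g(a,b)$, where $g$ is a margin function. Write $B=R/\gamma$. They obtained $O(B^2/(\min g)^2)$ updates and, for $g\equiv1$, $O(k^2B^2)$ pairwise mistakes. The margin they guarantee is less than half of the given one.

We show that the optimal number of pairwise mistakes is of order

$$
B^2\sup_{s\ge y}\frac{N(s)}{s^2}+d\sum_{j\ge1}N(2^{-j}y),\qquad y=\frac{2B}{\sqrt d}.
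$$

Here $N(s)$ is the largest number of pairs of $T$ whose score gaps can all be at most $s$ while every margin is respected. The upper bound holds for all separable data. The lower bound holds once $\gamma$ is a constant factor below the largest margin that $T$ and $g$ allow. For a total order with even margins and large $d$, the answer is $\Theta(kB^2)$. For some uneven margins it is smaller by a factor $\sqrt k$ than the bounds that follow from perceptrons, classical cutting planes, or the recent optimal-regret cutting-plane methods.

Section 2 reviews earlier results, and Section 3 explains the two ideas behind ours. Section 4 fixes the model. The algorithms appear in Section 5 and the theorems in Section 6. Section 7 evaluates the bounds for specific ranking models. The proofs are in the Appendix.

## 2. Previous works

### 2.1. Perceptrons for ranking

Shen and Joshi (2005) adapted the argument of Novikoff (1962) to two algorithms with a learning margin $\tau$. Their Theorem 1 concerns updates on single pairs. It gives

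$$
\frac{2\tau+4R^2}{(\min g)^2\gamma^2}\ \text{ updates, and the fraction }\ \frac{\tau}{2\tau+4R^2}\ \text{ of the margin.}\tag{1}
$$

Their Theorem 2 concerns one update per cluster and is stated for $g\equiv1$. It gives

$$
\frac{2\tau+k^2R^2}{\gamma^2}\ \text{ pairwise mistakes, and the fraction }\ \frac{\tau}{2\tau+k^2R^2}\ \text{ of the margin.}\tag{2}
$$

Chaudhuri and Tewari (2015) proved optimal dimension-free bounds for losses such as NDCG, which charge at most one per cluster. Charging each erroneous cluster for all of its pairs brings back the factor $k^2$. Alon, Moran, and Moran (2026) studied how many counterexamples are needed to learn the order of one fixed list, which is a different quantity.

Our first algorithm uses the ROMMA update of Li and Long (2002). Asking a larger margin of a costlier mistake is an idea from cost-sensitive learning, as in Crammer et al. (2006). Projection onto all the constraints of one ranked example was used by Shalev-Shwartz and Singer (2006).

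### 2.2. Cutting planes

Maass and Turán (1994) turned cutting-plane methods into online learners. Such methods give mistake bounds of order $d\log B$ for classification (Gilad-Bachrach, Navot, & Tishby, 2004). We treat the refined order $d\log(1+B^2/d)$ as known and claim no novelty for it.

Gollapudi et al. (2021) studied the regret of a cutting-plane method, which is the sum of the distances from the target to the cuts. After work by Cai et al. (2026) and Sakaue (2026), Gupta et al. (2026) obtained the optimal regret $O(\sqrt d)$ on the unit ball with a deterministic polynomial-time method.

Our second algorithm draws on three sources. The method of inscribed ellipsoids is due to Tarasov, Khachiyan, and Erlikh (1988), and our Lemma 2 adapts their volume argument (see also Khachiyan, 1990). Minimizing a Gaussian relative entropy under margin constraints is the Gaussian margin machine of Crammer, Mohri, and Pereira (2009). Enlarging the version space at several scales was used in contextual search by Liu, Paes Leme, and Schneider (2021).

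In summary, these guarantees control the number of cuts, the sum of their depths, or, for the perceptron, the sum of their squared depths. Ranking requires control of a general nondecreasing function of the depth.

## 3. Mistakes and margins

### 3.1. Accumulation of margins

Margins add up along chains. In a total order with even margins, ranks $a<b$ are separated by at least $(b-a)\gamma$. Suppose that the widest misordered pair in a cluster spans $s$ ranks. Then at most $ks$ pairs are misordered, and an update on the widest pair makes $s^2$ times the usual perceptron progress. This observation already replaces $k^2$ by $k$.

### 3.2. Depth of a mistake

In finite dimension a second measure of progress is available, namely volume. A cut of depth $s$ reduces a suitable volume of the version space even after every constraint has been relaxed by $s$. Deep cuts are expensive, so we want to charge them to strongly relaxed version spaces, which can be cut only a few times.

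The difficulty is that different relaxations have different centers, while the learner has one weight vector. We resolve this by fitting one ellipsoid to each relaxation and forcing the ellipsoids to be concentric. Their objective values are added, with weights learned from the observed mistakes.

## 4. Model

### 4.1. Problem definition

**Order.** $T$ is a nonempty strict partial order on $\{1,\dots,k\}$, and $g:T\to(0,\infty)$ is the margin function.

**Cluster.** A cluster is a tuple $(\mathbf x_1,\dots,\mathbf x_k)$ of vectors in $\mathbb R^d$ with norm at most $R$, where $\mathbf x_a$ is the item of rank $a$.

**Separability.** A sequence of clusters is separable with margin $\gamma$ if some $\mathbf u$ with $\|\mathbf u\|\le1/\gamma$ satisfies $\mathbf u\cdot(\mathbf x_a-\mathbf x_b)\ge g(a,b)$ for every cluster and every $(a,b)\in T$. The hypothesis of Shen and Joshi gives this with $\mathbf u=\mathbf w^*/\gamma$.

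**Learning.** A *linear learner* fixes a weight vector $\mathbf w$, possibly at random, and then receives the next cluster. A pair $(a,b)\in T$ is a *mistake* if $\mathbf w\cdot(\mathbf x_a-\mathbf x_b)\le0$. For a parameter $\varepsilon\in(0,1]$, it is a *violation* if

$$
\mathbf w\cdot(\mathbf x_a-\mathbf x_b)\le(1-\varepsilon)g(a,b).
$$

Every mistake is a violation, and the two notions agree for $\varepsilon=1$. We write $M$ for the total number of violations and $t$ for the number of updates. On a finite training set, the learner cycles through the clusters until a full pass has no violation. Throughout,

$$
B=R/\gamma,\qquad A=2B/\varepsilon .
$$

### 4.2. The margin profile

For $(a,b)\in T$, let $D(a,b)$ be the largest sum of $g$ along a chain from $a$ to $b$. Then $D\ge g$, and $D(a,c)\ge D(a,b)+D(b,c)$ for $(a,b),(b,c)\in T$. Put $\lambda=\min_T D\ge\min_T g$ and $H=\max_T D$.

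Call $f:\{1,\dots,k\}\to\mathbb R$ *admissible* if $f(a)-f(b)\ge g(a,b)$ on $T$. This implies $f(a)-f(b)\ge D(a,b)$, so separable data exist only if $H\le2B$. The *margin profile* and its explicit upper bound are

$$
N(s)=\max_{f\text{ admissible},\ |f|\le B}\#\{(a,b)\in T: f(a)-f(b)\le s\},
$$

$$
N_D(s)=\#\{(a,b)\in T: D(a,b)\le s\}.
$$

Both are nondecreasing and vanish for $s<\lambda$, and $N\le N_D$.

**Lemma 1.** *If $T$ is a total order and $3H\le2B$, then $N\ge N_D/4$.*

For a bounded nondecreasing function $Q\ge0$ that vanishes near zero, define

$$
\Psi_Q(A)=A^2\sup_{s\ge A/\sqrt d}\frac{Q(s)}{s^2}+d\sum_{j\ge1}Q\Big(\frac{2^{-j}A}{\sqrt d}\Big).\tag{3}
$$

We use $Q=N$ to count pairs. To count clusters we use $Q=\chi$, where $\chi(s)=1$ for $s\ge\lambda$ and $\chi(s)=0$ otherwise. With $x=A^2/(\lambda^2d)$, the value $\Psi_\chi(A)$ is $dx$ for $x\le1$ and $d(1+\lfloor\frac12\log_2x\rfloor)$ for $x\ge1$. Hence

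$$
\tfrac13U(A)\le\Psi_\chi(A)\le U(A),\qquad U(A)=d\log_2\Big(1+\frac{A^2}{\lambda^2d}\Big).\tag{4}
$$

Tied items can be represented by incomparable ranks. Our upper bounds also allow $T$ and $g$ to vary between clusters, with the same proofs, if one takes the pointwise largest profile and the smallest $\lambda$.

## 5. Algorithms

### 5.1. Update on the widest pair

Algorithm 1 needs neither $R$ nor $\gamma$. Its update is a least-norm problem with two linear constraints, which takes $O(d)$ time. Once $D$ has been tabulated, a cluster costs $O(k^2+kd)$, as in the fast algorithm of Shen and Joshi.

**Algorithm 1** Widest Pair

*Require:* $\varepsilon\in(0,1]$. Start with $\mathbf w=0$. For each cluster:

1. Compute the set $V$ of violations. If $V$ is empty, go to the next cluster.
2. Choose $(a,b)\in V$ with the largest $D(a,b)$.
3. Replace $\mathbf w$ by the shortest $\mathbf v$ such that $\mathbf v\cdot\mathbf w\ge\|\mathbf w\|^2$ and $\mathbf v\cdot(\mathbf x_a-\mathbf x_b)\ge D(a,b)$.

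### 5.2. Concentric ellipsoids

Put $\sigma=1/(\gamma\sqrt d)$ and $r_i=\sigma2^{-2^i}$ for $i\ge0$. For a positive definite matrix $S$, write $\|\mathbf z\|_S=(\mathbf z^\top S\mathbf z)^{1/2}$ and

$$
J(\mathbf w,S)=\frac{\|\mathbf w\|^2+\operatorname{tr}S}{\sigma^2}-d-\ln\det\frac{S}{\sigma^2}\ \ge0 .
$$

This is twice the relative entropy of $\mathcal N(\mathbf w,S)$ with respect to $\mathcal N(0,\sigma^2I)$.

Algorithm 2 stores *cuts* $(\mathbf z,\theta)$ with $\|\mathbf z\|=1$, together with nonnegative weights $\kappa,\omega_0,\omega_1,\dots$. Its weight vector comes from the program

$$
\begin{aligned}
\text{minimize}\quad&F=\kappa\|\mathbf w\|^2+\sum_i\omega_iJ(\mathbf w,S_i)\\
\text{subject to}\quad&\|\mathbf w\|\le1/\gamma,\quad S_i\succ0,\\
&\mathbf z\cdot\mathbf w\ge\theta\ \text{ and }\ \mathbf z\cdot\mathbf w-\theta+r_i\ge\|\mathbf z\|_{S_i}\quad\text{for all cuts and all }i.
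\end{aligned}\tag{5}
$$

The last constraint says that the $i$th ellipsoid, centered at $\mathbf w$, obeys every cut up to an error $r_i$. A level with $\omega_i=0$ can be omitted, because $S_i=r_i^2I$ is always allowed. In the variables $\mathbf w$ and $S_i^{1/2}$, the program is convex and has second-order cone constraints.

**Algorithm 2** Concentric Ellipsoids

*Require:* $\varepsilon\in(0,1]$, the margin $\gamma$, and a price $\beta\ge0$ per update. Start with $\mathbf w=0$, no cuts, and zero weights. For each cluster:

1. Compute the set $V$ of violations. If $V$ is empty, go to the next cluster.
2. Let $\mathbf v$ be the point nearest to $\mathbf w$ with $\|\mathbf v\|\le1/\gamma$ and $\mathbf v\cdot(\mathbf x_a-\mathbf x_b)\ge g(a,b)$ on $T$.
3. Set the *depth* $s=\|\mathbf v-\mathbf w\|$ and the *charge* $c=|V|+\beta$. Store the cut $\mathbf z=(\mathbf v-\mathbf w)/s$, $\theta=\mathbf z\cdot\mathbf v$.
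4. If $s\ge\sigma$ and $c>\kappa s^2$, increase $\kappa$ by $c/s^2$.
5. If $s<\sigma$, take the least $i$ with $r_i\le s$. If $c>\omega_i$, increase $\omega_i$ by $c$.
6. Solve (5) and adopt its weight vector.

The algorithm never computes $N$, and only $O(\log\log(4+A/\lambda))$ levels ever get a positive weight. Each update solves two convex programs of polynomial size, so it is far more expensive than a perceptron step. We analyze exact solutions of these programs.

### 5.3. The landscape of mistake bounds

Table 1 compares the bounds for $\varepsilon=1$. Its second and third rows are our translations of earlier results. The second charges $|T|$ for each erroneous cluster. The third feeds the widest mistaken pair of each cluster to an optimal-regret method, so that the values $D(a,b)$ of these pairs sum to $O(B\sqrt d)$.

*Table 1.* Pairwise mistakes, up to absolute constants.

| Method | Bound |
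|---|---|
| Shen and Joshi (2005), $g\equiv1$ | $k^2B^2$ |
| Classical cutting planes | $\lvert T\rvert\,U(2B)$ |
| Gupta et al. (2026), with widest pairs | $B\sqrt d\,\sup_sN_D(s)/s$ |
| Algorithm 1 | $B^2\sup_sN_D(s)/s^2$ |
| **Algorithm 2, and the lower bound** | $\Psi_N(2B)$ |

## 6. Theoretical justification

### 6.1. Justification for Algorithm 1

**Theorem 1.** *Let Algorithm 1 run on any sequence of clusters that is separable with margin $\gamma$.*

*(a) The number of violations satisfies $M\le A^2\sup_{s>0}N_D(s)/s^2$.*

*(b) The number of updates satisfies $t\le A^2/\lambda^2$.*

*(c) On a finite training set the algorithm stops, and $\mathbf w/\|\mathbf w\|$ separates every pair $(a,b)\in T$ by more than $(1-\varepsilon)\gamma g(a,b)$.*

This improves (1) and (2) for every $\tau>0$. In terms of the guaranteed fraction $\mu<1/2$ of the margin, those bounds are $4B^2/((1-2\mu)(\min g)^2)$ and $k^2B^2/(1-2\mu)$. Taking $\varepsilon=1-\mu$ gives

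$$
A^2=\frac{4B^2}{(1-\mu)^2}<\frac{4B^2}{1-2\mu}.
$$

For $g\equiv1$, the pairs with $D=1$ form a triangle-free graph, so there are at most $k^2/4$ of them by Mantel's theorem. The supremum in (a) is therefore at most $k^2/4$ for every $T$. For a total order it equals $k-1$.

### 6.2. Justification for Algorithm 2

The next theorem is our main result.

**Theorem 2.** *Let Algorithm 2 run on any sequence of clusters that is separable with margin $\gamma$. Then*

$$
M+\beta t\le64\big(\Psi_N(A)+\beta\,U(A)\big).\tag{6}
$$

*Moreover:*

*(a) With $\beta=0$, we have $M\le64\,\Psi_N(A)$.*

*(b) With $\beta=\Psi_N(A)/U(A)$, we have both $M\le128\,\Psi_N(A)$ and $t\le128\,U(A)$.*

*(c) On a finite training set the algorithm stops, and $\mathbf w/\|\mathbf w\|$ separates every pair $(a,b)\in T$ by more than $(1-\varepsilon)\gamma g(a,b)$.*

Part (b) remains true if $N$ is replaced throughout by the easily computed $N_D$.

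### 6.3. Optimality

**Theorem 3.** *Let $T$ and $g$ be arbitrary, let $d\ge2$, and suppose $B\ge100H$. There are distributions on finite sequences of clusters, each sequence separable with margin $\gamma$, with the following properties.*

*(a) Under the first, every linear learner makes at least $10^{-8}\,\Psi_N(2B)$ pairwise mistakes in expectation.*

*(b) Under the second, every linear learner errs on at least $10^{-9}\,U(2B)$ clusters in expectation.*

*(c) If $T$ is a total order, the same bounds hold for every learner that sees the unranked items and then predicts the order of each pair by an arbitrary randomized rule.*

Thus, for $\varepsilon=1$, one run of Algorithm 2 is optimal in both counts. Since $B\ge H/2$ is necessary for separability, the assumption $B\ge100H$ excludes only a constant-factor range of $\gamma$. We have not optimized the constants.

## 7. Applications and discussion

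In this section $\varepsilon=1$, $y=2B/\sqrt d$, and the hypotheses of Theorem 3 hold. The symbol $\asymp$ hides absolute constants. For total orders, Lemma 1 lets us evaluate (3) with $N_D$.

### 7.1. Ordinal regression

*Even margins.* Here $D(a,b)=b-a$, and $N_D(s)\asymp k\min(s,k)$ for $s\ge1$. The optimal number of mistakes is

$$
\Psi_N(2B)\asymp
\begin{cases}
kB^2,& y\le1,\\
kB\sqrt d,&1\le y\le k,\\
k^2d\log(2y/k),& y\ge k.
\end{cases}\tag{7}
$$

The first two upper bounds also follow from the fourth and third rows of Table 1. The last does not follow from any of the first four rows. At $y=k\log k$, for instance, it is $k^2d\log\log k$, while those rows give at best $k^2d\log k$.

*Reciprocal margins.* Shen and Joshi used $g(a,b)=1/a-1/b$, for which $D=g$. The inequality $D(a,b)\le s$ implies $b-a\le k^2s$. Conversely, it holds whenever $a\ge k/2$ and $b-a\le k^2s/4$. The optimal bound is therefore (7) with $B$ and $y$ multiplied by $k^2$.

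*Quadratic margins.* Let $g(a,b)=(b-a)^2$. Then $D=g$ and $N_D(s)\asymp k\min(\sqrt s,k)$ for $s\ge1$. Hence $\Psi_N(2B)\asymp kd\sqrt y$ for $1\le y\le k^2$. Take $y=k$, which is compatible with $B\ge100H$ when $d$ is large. Algorithm 2 makes $O(k^{3/2}d)$ mistakes. The second, third and fourth rows of Table 1 give $k^2d\log k$, $k^2d$ and $k^3d$. The gain over the best of them is a factor $\sqrt k$.

### 7.2. Splitting

Let $T=\{(a,b):a\le r<b\}$ and $g\equiv1$. Then $N=r(k-r)\chi$, and the optimal bound for linear learners is of order $r(k-r)\,d\log(1+B^2/d)$. So the factor $k^2$ in (2) is necessary for a balanced split, although it is not necessary for a total order.

### 7.3. Generalization

Suppose $m$ clusters are drawn independently from a distribution whose support is separable with margin $\gamma$. Run Algorithm 2 once through them with $\beta=0$, and return the vector held just before a uniformly chosen round. Each cluster is independent of the vector used on it. By Theorem 2(a), the expected number of mistakes on a fresh cluster is at most $64\Psi_N(2B)/m$. No independence between the pairs of a cluster is needed.

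## 8. Conclusions

The margin profile determines the optimal number of pairwise mistakes in ranking with uneven margins. A perceptron-like update on the widest pair already improves both theorems of Shen and Joshi, and concentric ellipsoids attain the optimal order in every dimension $d\ge2$.

Two questions remain. One is whether the optimal bound can be reached with updates as cheap as those of second-order perceptrons. The other is how much nonlinear predictions can help when $T$ is not total, a case that Theorem 3(c) does not cover.

## Appendix

### Proof of Lemma 1

We may take $T=\{(a,b):a<b\}$. Set $D(a,a)=0$ and fix $s$. From left to right, divide the ranks into maximal intervals $I_q=[l_q,m_q]$ with $D(l_q,m_q)\le s$. Then $D(l_q,l_{q+1})>s$. Let $n_q=|I_q|$ and $P_q=\binom{n_q}2$.

A pair with $D(a,b)\le s$ either lies in one interval or has $a\in I_q\setminus\{l_q\}$ and $b\in I_{q+1}$. We have

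$$
(n_q-1)n_{q+1}=(n_q-1)(n_{q+1}-1)+(n_q-1)\le2P_q+P_{q+1}.
$$

Hence $N_D(s)\le4\sum_qP_q$. It remains to make all pairs within the intervals close at once.

Let $G(q)$ be the maximum of $\sum_{j=1}^nD(l_{q_{j-1}},m_{q_j})$ over $n\ge0$ and $q_0<\dots<q_n=q$. The odd terms of such a sum involve disjoint ranges of ranks, and so do the even terms. Thus $0\le G\le2H$. Also $G(q')-G(q)\ge D(l_q,m_{q'})$ for $q<q'$. For $a\in I_q$, put

$$
e(a)=\sum_{q'<q}D(l_{q'},m_{q'})+D(l_q,a),\qquad f(a)=\tfrac32H-G(q)-e(a).
$$

The function $e$ is nondecreasing with values in $[0,H]$, so $|f|\le3H/2\le B$. For a pair in different intervals, the term $G$ supplies the required margin. For a pair in $I_q$, the gap is $D(l_q,b)-D(l_q,a)\in[D(a,b),s]$. So $f$ is admissible and $N(s)\ge\sum_qP_q$. □

### Proof of Theorem 1

We claim that $\mathbf u\cdot\mathbf w\ge\|\mathbf w\|^2$ throughout. This is true at the start. If it is true before an update, then $\mathbf u$ satisfies both constraints of step 3. The new vector $\mathbf w'$ is the projection of $0$ onto the set they define, so $(\mathbf u-\mathbf w')\cdot\mathbf w'\ge0$. This proves the claim, and it follows that $\|\mathbf w\|\le1/\gamma$.

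Let $D_n$ be the value of $D$ chosen at the $n$th update. The chosen pair satisfies

$$
(\mathbf w'-\mathbf w)\cdot(\mathbf x_a-\mathbf x_b)\ge D_n-(1-\varepsilon)g(a,b)\ge\varepsilon D_n .
$$

Since $(\mathbf w'-\mathbf w)\cdot\mathbf w\ge0$, we get

$$
\|\mathbf w'\|^2-\|\mathbf w\|^2\ge\|\mathbf w'-\mathbf w\|^2\ge\frac{\varepsilon^2D_n^2}{4R^2}.
$$

Summing gives $\sum_nD_n^2\le A^2$. Now (a) follows from $|V|\le N_D(D_n)$, and (b) from $D_n\ge\lambda$. In a pass without violations, every gap exceeds $(1-\varepsilon)g(a,b)\ge0$. Thus $0<\|\mathbf w\|\le1/\gamma$, and (c) follows. □

### Proof of Theorem 2

We begin with a midpoint inequality. The new center in it does not depend on the matrices, so it can be applied to all levels at once.

**Lemma 2.** *Let $S,S'\succ0$, $\bar{\mathbf w}=(\mathbf w+\mathbf w')/2$ and $\boldsymbol\delta=\mathbf w'-\mathbf w$. There is $\bar S\succ0$ with the following properties.*

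*(i) For all $\mathbf z$ and $b$, if $\mathbf z\cdot\mathbf w-b\ge\|\mathbf z\|_S$ and $\mathbf z\cdot\mathbf w'-b\ge\|\mathbf z\|_{S'}$, then $\mathbf z\cdot\bar{\mathbf w}-b\ge\|\mathbf z\|_{\bar S}$.*

*(ii) $J(\bar{\mathbf w},\bar S)\le\frac12\big(J(\mathbf w,S)+J(\mathbf w',S')\big)$.*

*(iii) If $\mathbf z\cdot\boldsymbol\delta\ge\|\mathbf z\|_{S'}$ for some $\mathbf z\ne0$, then (ii) holds with $\ln(9/8)$ subtracted from its right side.*

*Proof.* By simultaneous diagonalization and rescaling of columns, write $S=Z\Lambda Z^\top$ and $S'=Z\Lambda^{-1}Z^\top$, with $Z$ invertible and $\Lambda$ positive diagonal. Put $G=ZZ^\top$. Then

$$
\det G=\sqrt{\det S\det S'},\qquad G\preceq\tfrac12(S+S'),\qquad\|\mathbf z\|_G^2\le\|\mathbf z\|_S\|\mathbf z\|_{S'},
$$

where the last inequality is Cauchy–Schwarz. In the situation of (i), write $p=\mathbf z\cdot\mathbf w-b\ge0$ and $p'=\mathbf z\cdot\mathbf w'-b\ge0$.

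*Case 1: some $\Lambda_{jj}\ge2$.* Take $\bar S=(S+S'+2G)/4$. Then $\|\mathbf z\|_{\bar S}^2\le(p+p')^2/4$, which is (i). Moreover,

$$
\frac{\det\bar S}{\det G}=\prod_j\frac{\Lambda_{jj}+\Lambda_{jj}^{-1}+2}4\ge\frac98 .
$$

*Case 2: all $\Lambda_{jj}<2$.* Take $\bar S=G+\boldsymbol\delta\boldsymbol\delta^\top/4$. Then

$$
\|\mathbf z\|_{\bar S}^2\le pp'+(p'-p)^2/4=(p+p')^2/4,
$$

which is (i). Here $\det\bar S/\det G=1+\boldsymbol\delta^\top G^{-1}\boldsymbol\delta/4\ge1$. Since $G\preceq2S'$, the hypothesis of (iii) gives

$$
\boldsymbol\delta^\top G^{-1}\boldsymbol\delta\ge\frac{(\mathbf z\cdot\boldsymbol\delta)^2}{\|\mathbf z\|_G^2}\ge\frac12,
$$

and the ratio is again at least $9/8$.

In both cases $\operatorname{tr}\bar S\le\frac12\operatorname{tr}(S+S')+\|\boldsymbol\delta\|^2/4$. We also have $\|\bar{\mathbf w}\|^2+\|\boldsymbol\delta\|^2/4=\frac12(\|\mathbf w\|^2+\|\mathbf w'\|^2)$. Together with the determinant bounds, these give (ii) and (iii). □

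We now prove the theorem for an arbitrary finite initial part of the run.

**The depth bounds the charge.** The set in step 2 is closed and convex. It contains $\mathbf u$ and does not contain $\mathbf w$. So $s>0$, and the projection property gives

$$
\mathbf z\cdot\mathbf u\ge\theta,\qquad\mathbf z\cdot\mathbf w=\theta-s.\tag{8}
$$

In particular, $\mathbf u$ together with $S_i=r_i^2I$ is always feasible in (5). The minimum in (5) is attained, because $J\to\infty$ as $S$ becomes singular or unbounded.

The function $f(a)=\mathbf v\cdot\mathbf x_a$ is admissible and satisfies $|f|\le B$. For $(a,b)\in V$,

$$
f(a)-f(b)\le(1-\varepsilon)g(a,b)+2Rs\le(1-\varepsilon)\big(f(a)-f(b)\big)+2Rs .
$$

Hence $1\le|V|\le N(2Rs/\varepsilon)$, which also forces $2Rs/\varepsilon\ge\lambda$. Therefore

$$
c\le\ell(s),\qquad\text{where }\ \ell(s)=(N+\beta\chi)(2Rs/\varepsilon).
$$

Put $K=\sup_{s\ge\sigma}\ell(s)/s^2$ and $r_{-1}=\sigma$.

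**Updates that raise a weight.** After an increase in step 4, we have $\kappa<2c/s^2$. After an increase in step 5, we have $\omega_i<2c$, and the depth satisfies $s<r_{i-1}$. So at all times

$$
\kappa\le2K,\qquad\omega_i\le2\ell(r_{i-1}).\tag{9}
$$

Since $s\le2/\gamma$, the charge of such an update is at most $4/\gamma^2$ times the increase of $\kappa$, or else equals the increase of some $\omega_i$. In terms of the final weights, these charges total at most

$$
4\kappa/\gamma^2+\sum_i\omega_i.\tag{10}
$$

**Updates that raise no weight.** Let $P=(\mathbf w,(S_i))$ and $P'=(\mathbf w',(S_i'))$ be the minimizers before and after the update, and let $\boldsymbol\delta=\mathbf w'-\mathbf w$. The objective is unchanged, and both points satisfy the old constraints. Apply Lemma 2 at every level, with $b=\theta-r_i$ for each old cut. This gives a point $\bar P=(\bar{\mathbf w},(\bar S_i))$ that satisfies the old constraints, so $F(P)\le F(\bar P)$. Below, $(\mathbf z,\theta)$ is the new cut.

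Suppose $s\ge\sigma$, so that $c\le\kappa s^2$. From (8) and $\mathbf z\cdot\mathbf w'\ge\theta$ we get $\|\boldsymbol\delta\|\ge s$. By (ii),

$$
F(P)\le F(\bar P)\le\tfrac12\big(F(P)+F(P')\big)-\kappa s^2/4 .
$$

Thus $F(P')-F(P)\ge c/2$.

Suppose $s<\sigma$, and let $i$ be the level chosen in step 5, so that $c\le\omega_i$. By (8) and the feasibility of $P'$,

$$
\mathbf z\cdot\boldsymbol\delta=\mathbf z\cdot\mathbf w'-\theta+s\ge\mathbf z\cdot\mathbf w'-\theta+r_i\ge\|\mathbf z\|_{S_i'} .
$$

Using (iii) at level $i$ and (ii) at the other levels, we get

$$
F(P)\le F(\bar P)\le\tfrac12\big(F(P)+F(P')\big)-\omega_i\ln(9/8).
$$

Thus $F(P')-F(P)\ge2c\ln(9/8)$. In either case the optimal value rises by at least $c/4.25$.

**Summation.** The optimal value of (5) starts at zero. It never falls, because constraints are only added, weights only grow, and all terms of $F$ are nonnegative. Since $\|\mathbf u\|^2\le d\sigma^2$,

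$$
J(\mathbf u,r_i^2I)\le d/4+2^{i+1}d\ln2\le1.64\cdot2^id .
$$

The final optimal value is therefore at most $\kappa/\gamma^2+1.64\,d\sum_i2^i\omega_i$. Multiplying by $4.25$ and adding (10) bounds the total charge:

$$
M+\beta t\le8.25\,\frac{\kappa}{\gamma^2}+8d\sum_{i\ge0}2^i\omega_i .
$$

By (9), $d\omega_0\le2d\sigma^2K=2K/\gamma^2$. The monotonicity of $\ell$ gives $2^i\ell(r_i)\le2\sum_{2^{i-1}<j\le2^i}\ell(2^{-j}\sigma)$, and so

$$
\sum_{i\ge1}2^i\omega_i\le4\sum_{i\ge0}2^i\ell(r_i)\le8\sum_{j\ge1}\ell(2^{-j}\sigma).
$$

Altogether,

$$
M+\beta t\le32.5\,\frac K{\gamma^2}+64\,d\sum_{j\ge1}\ell(2^{-j}\sigma)\le64\,\Psi_{N+\beta\chi}(A),
$$

where the last step uses $2R/\varepsilon=A\gamma$. Now $\Psi_{N+\beta\chi}\le\Psi_N+\beta\Psi_\chi$, and (4) yields (6). Claims (a) and (b) are special cases.

Finally, $t\le M$ is bounded, so the algorithm stops on a finite training set. Claim (c) follows from $\|\mathbf w\|\le1/\gamma$, as in Theorem 1. □

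### Proof of Theorem 3

Put $W=B/100\ge H$. Admissibility is preserved by adding a constant and by taking pointwise maxima or minima. Let $h(a)$ be the largest sum of $g$ along a chain starting at $a$, or $0$ if there is none. Then $h$ is admissible with values in $[0,H]$. In particular, $N(s)=|T|$ for $s\ge W$.

We also have $N(\lambda)\ge1$. To see this, take $(a,b)$ with $D(a,b)=\lambda$. Set $D(b,b)=0$, and set $D(c,b)=-\infty$ for any other $c$ with $(c,b)\notin T$. The function $c\mapsto\max\{h(c)-H,\,D(c,b)\}$ is admissible and bounded by $H$ in absolute value. Its gap at $(a,b)$ is $\lambda$.

The next lemma makes many pairs depend on a single sign.

**Lemma 3.** *For $0<s\le W$ there are functions $\phi,p$ on the ranks and a set $E\subseteq T$ with the following properties.*

*(i) $|\phi|\le32W$, $|p|\le2s$, and $\phi+\rho p$ is admissible for every $\rho\in[1,3]$.*

*(ii) $|E|\ge N(s)/400$, and each $(a,b)\in E$ has $\phi(a)=\phi(b)$ and $p(a)>p(b)$.*

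*(iii) If $T$ is total, the permutation $\pi$ that reverses the order within each level set of $\phi$ satisfies $p\circ\pi=-p$.*

*Proof.* Let $f$ attain $N(s)$, and call the pairs that it counts *short*. Cover $[-B,B]$ by 200 intervals of length $W$. One of them, $[\alpha,\alpha+W]$, contains $f(b)$ for at least $N(s)/200$ short pairs $(a,b)$. The function

$$
f_1=\max\{\min\{f-\alpha,\ h+2W\},\ h-W\}
$$

is admissible and takes values in $[-W,3W]$. It equals $f-\alpha$ wherever $f-\alpha\in[0,2W]$, so the selected pairs remain short.

For a selected pair, the interval $(f_1(b),f_1(a)]$ contains at most one multiple of $s$. Hence, for $f_2=f_1$ or for $f_2=f_1+s$, at least half of the selected pairs have both values of $f_2$ in one cell $[2sq,2s(q+1))$, $q\in\mathbb Z$. Let $E$ consist of those pairs. Write

$$
f_2(a)=2s\,q(a)+p_0(a),\qquad q(a)\in\mathbb Z,\quad0\le p_0(a)<2s,
$$

and put $\phi=16sq$. Since $|2sq|\le4W$, we have $|\phi|\le32W$. Take $p=p_0-p_0\circ\pi$ if $T$ is total, and $p=p_0$ otherwise. Then $|p|\le2s$, and (iii) holds because $\pi$ is an involution.

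Let $(a,b)\in T$. If $q(a)=q(b)$, then

$$
p(a)-p(b)\ge p_0(a)-p_0(b)\ge g(a,b).
$$

In the total case, the first inequality holds because $(\pi b,\pi a)$ is a pair of $T$ in the same cell. If instead $n=q(a)-q(b)\ge1$, then $g(a,b)\le f_2(a)-f_2(b)\le4sn$, while the gap of $\phi+\rho p$ is at least $16sn-12s\ge4sn$. This proves (i) and (ii). □

**The random sequence.** We combine Lemma 3 with the usual binary search along coordinates. After rescaling, we may assume $R=1$ and $1/\gamma=B$. Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis.

Choose an integer $1\le n\le d-1$ and a number $s_0>0$ with $ns_0^2\le W^2$. Put $s_j=4^{-j}s_0$, and take $j^*$ with $s_{j^*}<\lambda$. Draw independent uniform signs $\xi_{ij}$ for $1\le i\le n$ and $0\le j\le j^*$. Define

$$
\mathbf u=\frac B2\mathbf e_0+\sum_{i=1}^n\Big(\sum_{j=0}^{j^*}16\,\xi_{ij}s_j\Big)\mathbf e_i,\qquad
\mathbf z_{ij}=\mathbf e_i-\frac2B\Big(\sum_{l<j}16\,\xi_{il}s_l\Big)\mathbf e_0 .
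$$

Each sum in parentheses is at most $22s_0$ in absolute value. So $\|\mathbf u\|^2\le B^2/4+484W^2<B^2$ and $\|\mathbf z_{ij}\|\le1.44$. Moreover,

$$
\mathbf u\cdot\mathbf z_{ij}=\sum_{l=j}^{j^*}16\,\xi_{il}s_l=8\rho_{ij}\xi_{ij}s_j\quad\text{for some }\rho_{ij}\in[4/3,8/3].
$$

Present one cluster for each $(i,j)$, in lexicographic order. With $\phi,p,E$ taken from Lemma 3 at scale $s_j$, its items are

$$
\mathbf x_a=\frac{2\phi(a)}B\,\mathbf e_0+\xi_{ij}\frac{p(a)}{8s_j}\,\mathbf z_{ij}.\tag{11}
$$

Their norms are at most $0.64+0.36=1$. Their scores $\mathbf u\cdot\mathbf x_a=\phi(a)+\rho_{ij}p(a)$ form an admissible function. So every such sequence is separable with margin $\gamma$.

**The loss in one round.** The sign $\xi_{ij}$ is independent of the earlier clusters, the vector $\mathbf z_{ij}$ and the learner's randomness, taken together. For $(a,b)\in E$, the difference $\mathbf x_a-\mathbf x_b$ is a positive multiple of $\xi_{ij}\mathbf z_{ij}$. A linear learner therefore errs on each pair of $E$ with probability at least $1/2$.

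Now let $T$ be total and let the learner be unrestricted. Write $\mathbf x_a^+$ for (11) with $\xi_{ij}$ replaced by $1$, and show the learner the list $\mathbf x_1^+,\dots,\mathbf x_k^+$. By Lemma 3(iii), this list contains the items of the cluster for either sign. The item $\mathbf x_a^+$ has rank $a$ if $\xi_{ij}=1$ and rank $\pi(a)$ otherwise. For $(a,b)\in E$, the true order of $\mathbf x_a^+$ and $\mathbf x_b^+$ is thus a fair coin, independent of everything the learner has seen. Each such pair is again misordered with probability at least $1/2$.

Let $Q=N$ when pairs are counted, and $Q=\chi$ when erroneous clusters are counted. We have $|E|\ge N(s_j)/400$, and $E$ is nonempty whenever $s_j\ge\lambda$. In all cases the expected loss is therefore at least

$$
\frac n{800}\sum_{j\ge0}Q(4^{-j}s_0).\tag{12}
$$

**Choice of parameters.** Let $L$ be the supremum of (12) over the allowed $n$ and $s_0$. Put

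$$
\sigma_1=\frac W{\sqrt d},\qquad K_1=\sup_{s\ge\sigma_1}\frac{Q(s)}{s^2},\qquad Y=\sum_{j\ge0}Q(4^{-j}\sigma_1).
$$

Since $Q$ is constant on $[W,\infty)$, the supremum defining $K_1$ may be restricted to $[\sigma_1,W]$. For $s_0$ in this interval, take

$$
n=\min\{d-1,\lfloor W^2/s_0^2\rfloor\}\ge W^2/(2s_0^2).
$$

The first term of (12) then gives $W^2K_1\le1600L$. Taking $n=d-1$ and $s_0=\sigma_1$ gives $dY\le1600L$.

Consider (3) at $A=2B=200W$. Its first term is at most $A^2K_1$. The terms of the sum whose argument is at least $\sigma_1$ contribute at most $A^2K_1\sum_{j\ge1}4^{-j}=A^2K_1/3$. The remaining terms contribute at most $d\sum_{j\ge0}Q(2^{-j}\sigma_1)\le2dY$. Thus

$$
\Psi_Q(2B)\le\tfrac43\cdot200^2\,W^2K_1+2dY<9\cdot10^7L .
$$

Some choice of $n$ and $s_0$ therefore makes (12) at least $10^{-8}\Psi_Q(2B)$. Taking $Q=N$ proves (a), and taking $Q=\chi$ together with (4) proves (b). Since (12) also holds for unrestricted learners when $T$ is total, (c) follows. □
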